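# ON THE EXISTENCE AND STRUCTURE OF OPTIMAL CONTROLS WHEN THE COST DEPENDS ON THE DEAD CORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a cost containing a weighted measure of the positivity set of the solution of $-Ly+y^q=u$, $0<q<1$. The operator $L$ is uniformly elliptic, with Lipschitz leading coefficients and bounded drift, and the control $0\le u\le M$ acts on an open set $\omega$. Díaz, Mingazzini and Ramos obtained a minimizer among controls that are bounded in $H^1$ and satisfy geometric non-flatness conditions. We prove existence on every nonempty weakly star closed set of controls, for bounded weights that are nonnegative on $\overline\omega$ and may change sign elsewhere. We then describe the minimizers when the running cost is $C^1$ in the state and the weight is nonnegative. If $0\le u\le M$ is the only constraint and the derivative of the running cost does not vanish, every minimizer is $M$ times the characteristic function of an open set. If the control set is convex and the weight is supported away from $\overline\omega$ and the fixed boundary, every minimizer satisfies a minimum principle. For a continuous weight $k$, the adjoint state behaves on average like $\frac{1+q}{1+3q}\,k\,y^{-q}$ at the free boundary. The main tool is a weighted estimate, which also shows that, away from $\overline\omega$ and the fixed boundary, the dead core is a Lipschitz function, in measure, of the control. No regularity of the free boundary is assumed.

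*Key words and phrases.* Optimal control, dead core, free boundary, minimum principle, bang-bang control.

## 1. Introduction.

This paper deals with the problem

$$\min_{u\in U}J(u),\qquad J(u)=\int_{S(y_u)}k(x)\,dx+\int_\Omega g(x,y_u(x))\,dx.\tag{1}$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain, and the state $y_u\in H^1_0(\Omega)$ solves

$$-Ly+|y|^{q-1}y=u\quad\text{in }\Omega,\qquad Ly=\sum_{i,j}a_{ij}\partial_{ij}y+\sum_ib_i\partial_iy,\tag{2}$$

with $0<q<1$. The matrix $a=(a_{ij})$ is symmetric, belongs to $W^{1,\infty}(\Omega)$ and satisfies $0<\lambda I\le a\le\Lambda I$, and $b_i\in L^\infty(\Omega)$. We write $S(y)=\{y\ne0\}$ and $N(y)=\{y=0\}$. The latter set is the dead core, and $\partial S(y)\cap\Omega$ is the free boundary.

Given an open set $\omega\subset\Omega$ and $M>0$, the set $U$ is a nonempty subset of

$$U_M=\{u\in L^\infty(\Omega):0\le u\le M\chi_\omega\}.$$

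The uncontrolled region is $O=\Omega\setminus\overline\omega$. The weight $k$ is a bounded Borel function, and $g$ is a Carathéodory function on $\Omega\times[0,\infty)$ that is bounded on bounded sets. For the optimality conditions we also assume that

$$g(x,\cdot)\in C^1([0,\infty))\quad\text{and}\quad g_y\text{ is bounded on bounded sets.}\tag{3}$$

Díaz, Mingazzini and Ramos [10] introduced this problem with $k=\chi_B$, $B\subset\Omega$ compact, and $g=1/G(y)$, $G$ positive, continuous and increasing. Their main theorem gives a minimizer among controls that obey three further restrictions: a fixed bound in $H^1(\omega)$, a uniform interior sphere condition on the support, and a lower growth bound near the boundary of the support. It gives no description of the minimizers. We remove the three restrictions and provide such a description.

To state the result we need an adjoint problem. Put

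$$m=\frac{1+q}{1-q}>1,\qquad r=2-\frac1m=\frac{1+3q}{1+q}\in(1,2),\qquad r'=\frac r{r-1}.$$

For a state $y\ge0$ with $S=S(y)$, let $V$ be the Hilbert space of those $z\in H_0^1(\Omega)$ that vanish a.e. in $N(y)$ and satisfy $\int_Sy^{q-1}z^2<\infty$. Given $\phi\in C_c(O)$, we look for $p\in L^2_{\rm loc}(S)$, extended by zero to $N(y)$, such that

$$\int_Sp\,(-L\varphi+qy^{q-1}\varphi)=\int_Sg_y(x,y)\,\varphi\qquad\text{for all }\varphi\in C_c^\infty(S),\tag{4}$$

$$\lim_{\varepsilon\to0}\frac1\varepsilon\int_{K\cap\{0<y<\varepsilon^{m+1}\}}|r\,y^qp-\phi|^{r'}=0\qquad\text{for all compact }K\subset O,\tag{5}$$

$$(1-\zeta)p\in V\qquad\text{for some }\zeta\in C_c^\infty(O).\tag{6}$$

The layers in (5) have measure at most $C\varepsilon$. Thus (5) is an averaged form of the condition $y^qp=\frac{1+q}{1+3q}\phi$ on the free boundary. Theorem 3.1 shows that (4)–(6) has exactly one solution, which we denote by $p_u[\phi]$ when $y=y_u$.

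**Theorem 1.1.**

**(a)** *If $U$ is weakly star closed and $k\ge0$ in $\Omega\cap\overline\omega$, then $J$ attains its minimum on $U$.*

**(b)** *Let $U=U_M$, and let $k\ge0$ outside a compact subset of $O$. Assume (3), with $g_y(x,s)\neq0$ for a.e. $x\in\omega$ and all $s>0$. Then every minimizer equals $M\chi_A$ a.e., for some open set $A\subset\omega$.*

**(c)** *Let $U$ be convex, let $k\ge0$ have compact support in $O$, and assume (3). For every minimizer $\bar u$ there is a solution $p$ of (4), with $y=y_{\bar u}$, such that*

$$\int_\omega p\,(u-\bar u)\ge0\qquad\text{for all }u\in U,\tag{7}$$

*and $p_{\bar u}[k_1]\le p\le p_{\bar u}[k_2]$ whenever $k_1,k_2\in C_c(O)$ and $k_1\le k\le k_2$. In particular, $p=p_{\bar u}[k]$ if $k$ is continuous. If the hypotheses of* (b) *also hold, then $\bar u=M\chi_{\omega\cap\{p<0\}}$.*

Part (a) covers the functional of [10] and asks only that the control set be closed, which is also the starting point of the proof given there. When $k\geq 0$ everywhere, (a) is just a consequence of Fatou's lemma. Weights of both signs need continuity of the dead core. They allow one to track a prescribed set $T\subset O$: for $k=\chi_O-2\chi_T$, the first term of $J$ is $|(S(y_u)\cap O)\triangle T|-|T|$. The sign condition in (a) cannot be dropped (Example 1).

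Part (b) applies to the functional of [10] for every compact $B$, provided that $G\in C^1$ and $G'>0$. A function $M\chi_A$ lies in $H^1(\omega)$ only if it is constant on each component of $\omega$. Apart from that case, the $H^1$ bound of [10] therefore excludes all the minimizers over $U_M$.

Part (c) applies to that functional when $G\in C^1$ and $B\cap\overline\omega=\emptyset$. We do not obtain a condition on the free boundary for weights that change sign or whose support meets $\overline\omega\cup\partial\Omega$.

Equation (2) models reactions of order $q<1$, for instance in catalysis and in the discharge of brine (see [9], [10]). The closest result on optimality conditions is due to Christof [6]. For $L=\Delta$ he proved that $u\mapsto y_u$ is differentiable, introduced the space $V$, and derived an optimality system for costs that are Fréchet differentiable on $H_0^1\times L^2$. Gómez-Castro [14] studied shape derivatives of the state in the presence of a dead core. For bang-bang sources in the Poisson equation, see [4] and its references. These results do not apply to (1). The measure of $S(y)$ is not even continuous as a function of $y\in H_0^1$, and $J$ need not be differentiable (Example 2). To our knowledge, parts (b) and (c) are new even for the Laplacian.

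A first order theory requires a linear bound on the variation of the dead core. For the obstacle problem ($q=0$) such bounds are known; see Blank and LeCrone [3]. For $0<q<1$ and $L=\Delta$, the usual argument (Caffarelli [5], Nochetto [16]), combined with the non-degeneracy estimates of Phillips [17] and Alt and Phillips [1], gives the bound $C\|y_1-y_2\|_\infty^{(1-q)/2}$. Stability for quasilinear operators is studied by da Silva and Salort [7]. For the operator $L$, the continuity result of [10] comes with no rate. In Section 2 we obtain the optimal exponent $1$, with the $L^1$ norm on the right. Section 3 computes the first variation of the cost, and Section 4 proves Theorem 1.1.

## 2. On the Lipschitz dependence of the free boundary.

The goal of this section is the following estimate.

**Theorem 2.1.** *Let $D\subset\Omega$ be open, $K\subset D$ compact and $Y>0$. There is $C=C(q,L,K,D,Y)$ such that any two weak solutions of $Ly=y^q$ in $D$ with $0\le y_1,y_2\le Y$ satisfy*

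$$|K\cap(S(y_1)\triangle S(y_2))|\le C\|y_1-y_2\|_{L^1(D)}.\tag{8}$$

*In particular, for each compact $K\subset O$ and all $u_1,u_2\in U_M$, we have $|K\cap(S(y_{u_1})\triangle S(y_{u_2}))|\le C\|u_1-u_2\|_{L^1(\omega)}$.*

We first fix notation and recall standard facts. Write $Ly=\operatorname{div}(a\nabla y)+\tilde b\cdot\nabla y$, with $\tilde b$ bounded, and set

$$|\xi|_a^2=a\xi\cdot\xi,\qquad \operatorname{Div}X=\operatorname{div}(aX)+\tilde b\cdot X,\qquad\nabla^*\psi=a\nabla\psi-\psi\tilde b,\qquad\mathcal E(z,\psi)=\int\nabla z\cdot\nabla^*\psi .$$

The proof of the weak maximum principle [13, Theorem 8.1] shows that

$$z\in H_0^1(\Omega),\quad\mathcal E(z,(z-\kappa)^+)\le0\ \text{ for all }\kappa>0\quad\Longrightarrow\quad z\le0.\tag{9}$$

The Green operator $\mathcal G=(-L)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$ preserves positivity. Both $\mathcal G1$ and $\mathcal G^*1$ are bounded [13, Theorem 8.15], so $\mathcal G$ is bounded on every $L^s(\Omega)$, $1\le s\le\infty$.

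For $u\in L^\infty(\Omega)$, equation (2) has a unique solution, which is bounded and belongs to $W^{2,s}_{\rm loc}$ for all $s<\infty$ (see [9], [13]). By (9), $y_u$ is nondecreasing in $u$, and

$$|y_{u_1}-y_{u_2}|\le\mathcal G|u_1-u_2|.\tag{10}$$

The derivatives of a Sobolev function vanish a.e. on each of its level sets. Hence $u=0$ a.e. in $N(y_u)$.

Now let $0\le y\le Y$ solve $Ly=y^q$ in $D$, and put $S=S(y)$. As in [1], define $v\geq 0$ by $y=c_0v^{m+1}$, where $c_0^{q-1}=m(m+1)$. With $P=|\nabla v|_a^2$ we have, in $S\cap D$,

$$vLv=m(1-P),\qquad qy^{q-1}=m(m-1)v^{-2}.\tag{11}$$

Fix a smooth function $H$ with $H=0$ on $(-\infty,1]$, $H=1$ on $[2,\infty)$ and $H'>0$ on $(1,2)$. Put $H_\varepsilon=H(v/\varepsilon)$ and $H'_\varepsilon=\varepsilon^{-1}H'(v/\varepsilon)$. For a vector field $X\in W^{1,1}_{\rm loc}(S\cap D)$ and a Lipschitz function $\phi$ with compact support in $D$, integration by parts gives

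$$\int\phi H_\varepsilon\operatorname{Div}X+\int\phi H'_\varepsilon\,aX\cdot\nabla v=-\int H_\varepsilon X\cdot\nabla^*\phi.\tag{12}$$

In the next two lemmas the constants depend only on $q,L,K,D,Y$. For the Laplacian, estimates of this kind go back to [17] and [1]. The first is a local version of Modica's gradient bound [15], and the differential inequality in its second step also appears in [12, Section 4]. We give proofs because our coefficients are rough.

**Lemma 2.2.** *The function $v$ is locally Lipschitz in $D$. There is $\delta=\delta(q)\in(0,1)$ such that, for every compact $K\subset D$,*

$$P\le1+Cv^\delta\quad\text{and}\quad Lv\ge-Cv^{\delta-1}\qquad\text{in }K\cap S.\tag{13}$$

*Proof. Step 1.* Fix a small $\rho_0>0$. For $x_0\in K\cap S$ and $\min\{v(x_0),\rho_0\}\le\rho\le\rho_0$, set

$$\hat y(x)=\rho^{-m-1}y\big(x_0+\rho\,a(x_0)^{1/2}x\big),\qquad x\in B_8.$$

Then $\hat y(0)\le C$ and $\hat L\hat y=\hat y^q$, where the coefficients of $\hat L-\Delta$ are $O(\rho)$. The function $\hat y+1$ solves $\hat L(\hat y+1)=c(x)(\hat y+1)$ with $0\le c\le1$. Harnack's inequality and interior estimates [13, Theorems 8.20 and 9.11] therefore bound $\hat y$ in $W^{2,2N}(B_1)$.

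The choice $\rho=\min\{v(x_0),\rho_0\}$ gives $|\nabla y(x_0)|\le Cv(x_0)^m$, that is, $P(x_0)\le C$. Since $v$ is continuous and vanishes outside $S$, it is locally Lipschitz.

*Step 2.* Suppose that $L=\Delta$, $D=B_1$ and $0\in S$. We show that $P(0)\le1+Cv(0)^{1/2}$. The function $v$ is smooth in $S$. Put

$$\mathcal T\psi=\Delta\psi+\frac{2m}v\nabla v\cdot\nabla\psi-\frac{2mP}{v^2}\psi.$$

From (11) we obtain

$$\mathcal T(P-1)=2|D^2v|^2,\qquad\mathcal T|x|^2\le2N+2m,\qquad \mathcal Tv^\sigma=v^{\sigma-2}\big[\sigma m(1-P)+(\sigma-1)(\sigma+2m)P\big].$$

Thus $\mathcal Tv^{-1}<0$, and $\mathcal Tv^{1/2}\le-v^{-3/2}$ where $P\ge1$.

For $\tau>0$ consider $\psi=P-1-A_1|x|^2-A_2v^{1/2}-\tau/v$ in $S\cap B_{1/2}$. By Step 1, $\psi$ is negative near $\partial S$, and also on $S\cap\partial B_{1/2}$ if $A_1$ is large. At a positive maximum we would have $P>1$ and

$$0>\mathcal T\psi\ge A_2v^{-3/2}-A_1(2N+2m).$$

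This is false if $A_2$ is large, independently of $\tau$. Hence $\psi(0)\le0$, and we let $\tau\to0$. In terms of $y$, we have shown that

$$|\nabla y(0)|^2\le\tfrac2{1+q}\,y(0)^{1+q}+Cy(0)^{1+q+1/(2m+2)},\tag{14}$$

which also holds if $y(0)=0$.

*Step 3.* In the general case, $\Delta\hat y=\hat y^q+e$ with $\|e\|_{L^{2N}(B_1)}\le C\rho$. Let $y_0\geq0$ solve $\Delta y_0=y_0^q$ in $B_1$ with $y_0=\hat y$ on $\partial B_1$. By comparison, $|\hat y-y_0|\le(-\Delta)^{-1}|e|\le C\rho$. Hence $\|\Delta(\hat y-y_0)\|_{L^{2N}}\le C\rho^q$ and $|\nabla(\hat y-y_0)(0)|\le C\rho^q$.

It follows that $\hat y$ satisfies (14) up to an error $C\rho^q$. With $\theta=v(x_0)/\rho$, this reads

$$\theta^{2m}(P(x_0)-1)\le C\theta^{2m+1/2}+C\rho^q.$$

When $v(x_0)$ is small we can choose $\rho\in[v(x_0),\rho_0]$ with $\rho^q=\theta^{2m+1/2}$. This gives the first inequality of (13) with $\delta=q/(4m+1+2q)$. At the other points it follows from Step 1. The second inequality follows from (11). □

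**Lemma 2.3.** *For every compact $K\subset D$ and every $\varepsilon>0$,*

$$\int_{K\cap S}|Lv|\le C,\qquad|K\cap\{0<v<\varepsilon\}|\le C\varepsilon.\tag{15}$$

*Proof.* Fix a cutoff $\phi\ge\chi_K$. In $S\cap\operatorname{supp}\phi$,

$$Lv^{1+\delta}=(1+\delta)v^{\delta-1}\big[\delta+(m-\delta)(1-P)\big]\ge\delta v^{\delta-1}-C.$$

Use (12) with $X=\nabla v^{1+\delta}$ and discard its second term, which is nonnegative. We get $\int_S\phi v^{\delta-1}\le C$, and so $\int_S\phi(Lv)^-\le C$.

Now (12) with $X=\nabla v$ gives $\int\phi H_\varepsilon(Lv)^++\int\phi H_\varepsilon'P\le C$, which proves the first estimate. Since $1=P+vLv/m$ and $vH'_\varepsilon\le C$, we also get $\int\phi H_\varepsilon'\le C$. Thus $|K\cap\{4\varepsilon/3\le v\le5\varepsilon/3\}|\le C\varepsilon$. Summing over a geometric sequence of values of $\varepsilon$ gives the second estimate. □

The next lemma is the central estimate. Weights that are truncated negative powers of a distance were used by Davies [8] to deduce $L^2$ boundary decay from Hardy's inequality. Here $v$ plays the role of the distance, and we work in $L^r$. For this exponent the potential in (11) gives exactly the rate of decay $v^m$.

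**Lemma 2.4.** *Let $K\subset D'\Subset\Omega$, with $K$ compact and $D'$ open. Let $v$ be any locally Lipschitz function on $D'$ with $0\le v\le C_1$ and $|\nabla v|_a\le1+C_1v^\delta$. Let $h\in L^\infty(D')$, and let $z\in H^1(D')\cap L^\infty(D')$ vanish a.e. on $\{v=0\}$. Suppose that*

$$\mathcal E(z,\psi z)+m(m-1)\int_{\{v>0\}}\psi\frac{z^2}{v^2}\le\int\psi|z||h|\tag{16}$$

*for all nonnegative $\psi\in H^1\cap L^\infty$ with compact support in $D'$. Then, for all $\varepsilon>0$,*

$$\int_{K\cap\{0<v<\varepsilon\}}\Big(\frac{|z|+v|\nabla z|}{v^m}\Big)^r\le C\varepsilon Q,\qquad Q=\int_{D'\cap\{v>0\}}\big(|z|^r+v^{2-2m}|z|^{r-1}|h|\big),\tag{17}$$

*where $C=C(q,L,K,D',C_1)$.*

*Proof.* Put $\alpha=2(m-1)$ and

$$E=(r-1)|z|^{r-2}|\nabla z|_a^2+m(m-1)v^{-2}|z|^r\quad\text{on }\{z\ne0\},\qquad E=0\quad\text{elsewhere}.$$

Since $(r-1)m=m-1$, the inequality between the arithmetic and geometric means gives

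$$\alpha|z|^{r-1}|\nabla z|_a\le vE.\tag{18}$$

Let $\Theta\ge0$ be Lipschitz with compact support in $D'$. Take $\psi=\Theta(z^2+\tau)^{(r-2)/2}$ in (16). The function $s\mapsto s(s^2+\tau)^{(r-2)/2}$ is increasing, so Fatou's lemma gives, as $\tau\to0$,

$$\int\Theta E\le\int|z|^{r-1}|\nabla z|_a\big(|\nabla\Theta|_a+C_2\Theta\big)+\int\Theta|z|^{r-1}|h|,\tag{19}$$

with $C_2=C_2(L)$. Taking for $\Theta$ the square of a cutoff and using Young's inequality, we find

$$\int_{K'}E\le C(K')\,Q\qquad\text{for every compact }K'\subset D'.\tag{20}$$

Fix a cutoff $\zeta\in C_c^\infty(D';[0,1])$ equal to $1$ near $K$. Put $\gamma=\alpha C_1+C_2$ and

$$\xi=\max\{v,\ \varepsilon,\ \Lambda^{-1/2}\operatorname{dist}(\cdot,K)\},\qquad\Theta=\zeta\,\xi^{-\alpha}\exp(\gamma\xi^\delta/\delta).$$

Choose $\xi_0\in(0,1]$ such that $\gamma\xi_0^\delta\le\alpha/2$ and $\zeta=1$ near $\{\operatorname{dist}(\cdot,K)\le\Lambda^{1/2}\xi_0\}$. Let $\varepsilon\le\xi_0$. We have $v\le\xi$ and $|\nabla\xi|_a\le1+C_1\xi^\delta$. Hence, on $\{\xi\le\xi_0\}$,

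$$v\big(|\nabla\Theta|_a+C_2\Theta\big)\le\big[(\alpha-\gamma\xi^\delta)(1+C_1\xi^\delta)+C_2\xi\big]\Theta\le\alpha\Theta.$$

On the subset $K\cap\{v<\varepsilon\}$ we have $\xi=\varepsilon$. There $\nabla\Theta=0$ a.e., and the left side is at most $\alpha\Theta/2$. On $\{\xi>\xi_0\}$, both $\Theta$ and $\nabla\Theta$ are bounded independently of $\varepsilon$. Finally, $\Theta\le Cv^{-\alpha}$. Inserting these bounds and (18) in (19), and using (20) on $\{\xi>\xi_0\}\cap\operatorname{supp}\zeta$, we obtain

$$\int_{K\cap\{v<\varepsilon\}}E\le C\varepsilon^\alpha Q.$$

By (20), this also holds for $\varepsilon>\xi_0$.

Since $r<2$, we have $(|z|+v|\nabla z|)^r\le Cv^2E$ a.e. The integral in (17), restricted to $\{\varepsilon/2\le v<\varepsilon\}$, is therefore at most $C\varepsilon^{2-mr+\alpha}Q=C\varepsilon Q$. Summing over dyadic layers proves (17). □

*Proof of Theorem 2.1.* Choose an open set $D'$ with $K\subset D'\Subset D$. Put $z=y_1-y_2$, $v=\max\{v_1,v_2\}$ and $t=\|z\|_{L^r(D')}$. We may assume that $t>0$. By concavity of $s\mapsto s^q$,

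$$zLz\ge q\max\{y_1,y_2\}^{q-1}z^2=m(m-1)v^{-2}z^2\qquad\text{where }v>0.$$

In view of Lemma 2.2, we can apply Lemma 2.4 with $h=0$.

On $Z=K\cap(S(y_1)\triangle S(y_2))$ we have $|z|=c_0v^{m+1}$. So (17) gives

$$|Z\cap\{\varepsilon\le v<2\varepsilon\}|\le C\varepsilon^{1-r}t^r.$$

Since $r>1$, summation over $\varepsilon=2^jt$, $j\ge0$, gives $|Z\cap\{v\ge t\}|\le Ct$. Lemma 2.3, applied to $v_1$ and $v_2$, gives $|Z\cap\{v<t\}|\le Ct$.

Finally, $L(z^2)\ge0$. The local maximum principle [13, Theorem 9.20], with exponent $1/2$, gives $t\le C\|z\|_{L^1(D)}$. This proves (8), and the last assertion follows from (10). □

**Remark 1.** The exponent $1$ in (8) is optimal, as the solutions $c_0((x_1+t)^+)^{m+1}$ of $\Delta y=y^q$ show.

**Remark 2.** The non-flatness condition of [10] is meant to keep the free boundary away from the support of the control. A separation of this kind gives the Lipschitz bound on every compact $K\subset\Omega$.

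Indeed, fix $\eta>0$ and suppose that $u_i\in U_M$ and $y_{u_i}\ge\eta$ a.e. on $\{u_i>0\}$. States are locally uniformly Lipschitz. So we can cover $K$ by finitely many balls on whose doubles every state oscillates by less than $\eta/3$. If $\|u_1-u_2\|_{L^1}$ is below a fixed threshold, then also $|y_{u_1}-y_{u_2}|<\eta/3$ on these doubles. If one of the balls meets the symmetric difference, both controls therefore vanish on its double, and (8) applies there. Above the threshold the bound is trivial.

The following examples show what cannot be expected in general.

**Example 1.** Let $\omega\neq\emptyset$, $k=-\chi_\omega$ and $g(x,s)=s$. Then $J>-|\omega|$ on $U_M$. For $u=t\chi_\omega$ with $t>0$, the set $S(y_u)$ contains almost all of $\omega$. Hence $J(t\chi_\omega)\to-|\omega|$ as $t\downarrow0$, and there is no minimizer.

**Example 2.** Let $\Omega=(-2,2)$, $\omega=\{1<|x|<2\}$ and $L=d^2/dx^2$. Let $y_s$ be the state of $s\chi_\omega$, and write $y_s(\pm1)=c_0\ell(s)^{m+1}$. The function $\ell$ increases from $0$ to $\infty$. It has a positive derivative, by Lemma 3.2 below and the strong maximum principle. In $(-1,1)$ we have $y_s=c_0((|x|-1+\ell)^+)^{m+1}$ if $\ell\le1$, and $y_s\ge c_0|x|^{m+1}$ otherwise. For $k\in C_c((-1,1))$ with $k(0)>0$, the function $s\mapsto\int_{S(y_s)}k$ thus has a corner when the two fronts meet.

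## 3. On the first variation of the cost.

In this section we solve the adjoint problem and relate it to the cost.

**Theorem 3.1.** *Assume (3). For every $u\in U_M$ and $\phi\in C_c(O)$, problem (4)–(6) with $y=y_u$ has a unique solution $p_u[\phi]$, which is nondecreasing in $\phi$. If $k\in C_c(O)$, $u_0,u_1\in U_M$ and $u_s=u_0+s(u_1-u_0)$, then*

$$J(u_1)-J(u_0)=\int_0^1\int_\omega p_{u_s}[k]\,(u_1-u_0)\,dx\,ds.\tag{21}$$

We shall need some sources that take negative values. Call $u\in L^\infty(\Omega)$ *tame* if $y_u\ge0$ and $u\ge-Cy_u^q$ for some constant $C$. Every $u\in U_M$ is tame. For a tame $u$ we write $y=y_u$ and $S=S(y)$, and we define $\mathcal A=\mathcal A_u:V\to V'$ by

$$\langle\mathcal Az,\varphi\rangle=\mathcal E(z,\varphi)+q\int_Sy^{q-1}z\varphi.$$

The same symbol denotes the differential operator $-L+qy^{q-1}$ in $S$. For $L=\Delta$, the differentiability of the state in the next lemma is due to Christof [6].

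**Lemma 3.2.** *Let $u$ be tame.*

(i) *The space $C_c^\infty(S)$ is dense in $V$, and $\mathcal A$ is an isomorphism. If $0\le h\in L^\infty(\Omega)$, then $0\le\mathcal A^{-1}h\le\mathcal Gh$.*

(ii) *Let $h_n\to h$ and $u_n\to u$ in $L^\infty(\Omega)$, with $u_n$ tame. Suppose either that $z_n=\mathcal A_{u_n}^{-1}h_n$, or that $u_n=u+t_nh_n$ with $t_n\neq0$ and $z_n=(y_{u_n}-y)/t_n$. Then $z_n$ is bounded in $L^\infty(\Omega)$ and converges to $\mathcal A^{-1}h$ in $L^2(\Omega)$ and in $C^1_{\rm loc}(S)$.*

*Proof.* (i) By truncation, it suffices to approximate a bounded $z\in V$. Test the inequality $Ly\le Cy^q$ with $z^2/(y+\eta)$, use Young's inequality and let $\eta\to0$. This gives

$$\int_Sz^2y^{-2}|\nabla y|^2\le C\|z\|_V^2.$$

Consequently $zH(y/\eta)\to z$ in $V$ as $\eta\to0$. For fixed $\eta$, take uniformly bounded $z_j\in C_c^\infty(\Omega)$ converging to $z$ in $H^1$ and a.e. Then $z_jH(y/\eta)\to zH(y/\eta)$ in $V$. These functions have compact support in $S$ and can be mollified.

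The operator $\mathcal A$ satisfies Gårding's inequality, $V$ embeds compactly in $L^2$, and $\mathcal A$ is injective by (9). Hence it is an isomorphism. For $z=\mathcal A^{-1}h$ with $h\ge0$, the functions $(-z-\kappa)^+$ and $(z-\mathcal Gh-\kappa)^+$ belong to $V$. So (9) gives the two bounds.

(ii) In both cases $|z_n|\le\mathcal G|h_n|$ and

$$\mathcal E(z_n,z_n)+\int c_nz_n^2=\int h_nz_n.$$

Here $c_n\in(0,\infty]$ is either $qy_{u_n}^{q-1}$ or the difference quotient of $s^q$ between $y$ and $y_{u_n}$, read as the derivative where these coincide. Since $y_{u_n}\to y$ uniformly, $c_n\to qy^{q-1}$ locally uniformly in $S$, and $c_n\to\infty$ in $N(y)$. Thus $z_n$ is bounded in $H_0^1$, and every weak limit lies in $V$ by Fatou's lemma.

On each compact subset of $S$ we eventually have $-Lz_n+c_nz_n=h_n$. By (i), every weak limit equals $\mathcal A^{-1}h$. Interior $W^{2,s}$ estimates give the convergence in $C^1_{\rm loc}(S)$. □

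Suppose now that $u$ is tame and vanishes in an open set $D\subset\Omega$. Let $\mathcal H(D)$ be the space of those $h\in L^\infty(\Omega)$ that vanish in $D\setminus K_0$ for some compact $K_0\subset S$. For $h\in\mathcal H(D)$ put

$$z=\mathcal A^{-1}h,\qquad w=\frac z{c_0(m+1)v^m}\quad\text{in }S.$$

Thus $w$ is the variation of $v$. The next lemma constructs its trace on the free boundary. For a smooth front, this trace is the normal velocity times the surface measure.

**Lemma 3.3.** *Let $h\in\mathcal H(D)$ and $K\subset D'\Subset D$, with $K$ compact and $D'$ open, and let $Q$ be as in (17). Then*

$$\int_{K\cap\{0<v<\varepsilon\}}(|w|+v|\nabla w|)^r\le C\varepsilon Q\qquad\text{for all }\varepsilon>0,\tag{22}$$

$$\int_{K\cap S}w^r|Lv|\le CQ\qquad\text{if }h\ge0.\tag{23}$$

*As $\varepsilon\to0$, the measures $H_\varepsilon'w\,dx$ converge weakly star in $D$ to a Radon measure $\nu_h$ carried by $\partial S$. This measure is linear in $h$, and nonnegative if $h\ge0$. For every Lipschitz $\phi$ with compact support in $D$,*

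$$r\int\phi\,d\nu_h=\int_S\phi\,h\,y^{-q}-\frac1m\int_S\big(2(m-1)\phi\,wLv+X_1\cdot\nabla^*\phi\big),\tag{24}$$

*where $X_1=v\nabla w+(2m-1)w\nabla v$. The constants depend on $u$ only through a bound for $y$, and they do not depend on $h$.*

*Proof.* The quantity $Q$ is finite because $h\in\mathcal H(D)$. By (11), $z$ satisfies (16), so (22) follows from Lemma 2.4. Together with (15) and Hölder's inequality, (22) gives

$$\int_KH'_\varepsilon|w|\le CQ^{1/r}.\tag{25}$$

For the other assertions we may assume that $h\ge0$. By the strong maximum principle, in each component of $S$ either $w>0$ or $w=h=0$. We disregard the components of the second kind. The equation $\mathcal Az=h$ and (11) give, in $S\cap D$,

$$vLw+2m\,a\nabla v\cdot\nabla w+wLv=-m\,h\,y^{-q}.$$

For $\sigma\in\{1,r\}$, the field $X_\sigma=v\nabla w^\sigma+(2m-1)w^\sigma\nabla v$ therefore satisfies

$$\operatorname{Div}X_\sigma=(2m-1-\sigma)w^\sigma Lv+\sigma(\sigma-1)vw^{\sigma-2}|\nabla w|_a^2-\sigma m\,w^{\sigma-1}hy^{-q}.\tag{26}$$

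Apply (12) to $X_r$, with a cutoff $\phi\ge\chi_K$ supported in $D'$. Since $|X_r|\le C(w+v|\nabla w|)^r$, estimate (22) on $\operatorname{supp}\phi$ gives $\int\phi H_\varepsilon\operatorname{Div}X_r\le CQ$. By (13), (22) and a dyadic summation,

$$\int_S\phi\,w^r(Lv)^-\le C\int_S\phi\,w^rv^{\delta-1}\le CQ.$$

Moreover, $w^{r-1}hy^{-q}$ is a constant multiple of $v^{2-2m}z^{r-1}h$. Since $2m-1-r=r(m-1)>0$, we conclude from (26) that

$$\int_{K\cap S}\big(w^r|Lv|+vw^{r-2}|\nabla w|^2\big)\le CQ.\tag{27}$$

This contains (23).

Next apply (12) to $X_1$, with a Lipschitz $\phi$ supported in $K$. Both $X_1$ and $\operatorname{Div}X_1$ are integrable on $K\cap S$, by (15), (22) and (23). By (11),

$$aX_1\cdot\nabla v=(2m-1)w+v\,a\nabla w\cdot\nabla v-r\,vwLv.$$

Put $\Sigma_\varepsilon=K\cap\{\varepsilon\le v<2\varepsilon\}$. The contribution of the last two terms to (12) is at most

$$C\Big(\int_{\Sigma_\varepsilon}vw^{r-2}|\nabla w|^2\Big)^{1/2}\Big(\frac1\varepsilon\int_{\Sigma_\varepsilon}w^{2-r}\Big)^{1/2}+C\int_{\Sigma_\varepsilon}w|Lv|.$$

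This tends to zero by (15), (22) and (27), since $w^{2-r}\le1+w^r$. Hence $\int\phi H_\varepsilon'w$ converges. Dividing (12) by $m$, we see that its limit satisfies (24). Finally, $K$ was arbitrary, and (25) extends the convergence to all $\phi\in C_c(D)$. □

We write $\nu_{u,h}$ when the source $u$ has to be specified. Suppose that the sources $u_s=u_0+sh$, $0\le s\le t$, are tame and vanish in $D$. Then, for $\phi\in C_c(D)$,

$$\int_{S(y_{u_t})}\phi-\int_{S(y_{u_0})}\phi=\int_0^t\int\phi\,d\nu_{u_s,h}\,ds.\tag{28}$$

Indeed, $s\mapsto\int\phi H(v_s/\varepsilon)$ is Lipschitz by (10). By Lemma 3.2, its derivative is $\int\phi\,\varepsilon^{-1}H'(v_s/\varepsilon)w_s$. This is bounded uniformly in $s$ and $\varepsilon$ by (25), and it converges for each $s$ by Lemma 3.3. Dominated convergence gives (28).

Example 2 shows that $\nu_{u,h}$ is not continuous in $u$. The following one-sided continuity will be enough.

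**Lemma 3.4.** *Let $u_n\to u$ and $0\le h_n\to h$ in $L^\infty(\Omega)$. Suppose that all these functions vanish in $D$, and that $u_n$ and $u$ are tame. Then, for $0\le\phi\in C_c(D)$,*

$$\limsup_{n\to\infty}\int\phi\,d\nu_{u_n,h_n}\le\int\phi\,d\nu_{u,h}.$$

*If moreover $u_n\le u$ for all $n$, then $\int\phi\,d\nu_{u_n,h_n}\to\int\phi\,d\nu_{u,h}$.*

*Proof.* The index $n$ marks the objects associated with $(u_n,h_n)$. All the previous estimates are uniform in $n$. In particular, by (25) we may assume that $\phi$ is Lipschitz. Let $K=\operatorname{supp}\phi$, fix $\varepsilon\in(0,1)$, and split the integral in (24) into its parts over $K\cap\{v\ge\varepsilon\}$ and over $R_n=K\cap S_n\cap\{v<\varepsilon\}$.

On the first set the integrands converge uniformly, by Lemma 3.2 and (11). Since $v_n\to v$ uniformly, $R_n\subset\{0<v_n<2\varepsilon\}$ for large $n$. So (13), (15) and (22) give

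$$\int_{R_n}\big(|X_{1,n}|+(1+w_n)(Lv_n)^-\big)\le C\varepsilon^\delta.\tag{29}$$

The only term left is a negative multiple of $I_n=\int_{R_n}\phi\,w_n(Lv_n)^+\geq0$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

Now let $u_n\le u$, so that $S_n\subset S$. We claim that

$$\limsup_{n\to\infty}\int_{S_n}\phi Lv_n\le\int_S\phi Lv.\tag{30}$$

Use (12) for the function $v_n$, with parameter $\tau$ and $X=\nabla v_n-\nabla v$. On $K\cap\{\tau\le v_n\le2\tau\}$, (11) and (13) give

$$-aX\cdot\nabla v_n\le\tfrac12(P-P_n)\le C\big(2\tau+\|v-v_n\|_\infty\big)^\delta+\tfrac1{2m}v_n|Lv_n|.$$

Letting $\tau\to0$ and using (15), we obtain

$$\int_{S_n}\phi(Lv_n-Lv)\le C\|v-v_n\|_\infty^\delta+C\int_{K\cap S_n}|\nabla v_n-\nabla v|.$$

The right side tends to zero by dominated convergence in $S$. Also $\int_{S_n}\phi Lv\to\int_S\phi Lv$. This proves (30).

Subtracting from (30) the integrals over $\{v\ge\varepsilon\}$, which converge, and using (29), we get

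$$\limsup_{n\to\infty}\int_{R_n}\phi(Lv_n)^+\le\int_{\{0<v<\varepsilon\}}\phi|Lv|+C\varepsilon^\delta.$$

By (23) and Hölder's inequality, $I_n\le C\big(\int_{R_n}\phi(Lv_n)^+\big)^{1/r'}$. Hence $\lim_{\varepsilon\to0}\limsup_nI_n=0$, which proves the second assertion. □

*Proof of Theorem 3.1. Step 1: construction.* Take $D=O$ and $\phi\in C_c(O)$. If $h\in\mathcal H(O)$ vanishes in a fixed neighborhood of $\operatorname{supp}\phi$, then (25) gives

$$\Big|\int\phi\,d\nu_h\Big|\le C\|\mathcal A^{-1}h\|_{L^r(\Omega)}\le C\|h\|_{V'}\le C\|h\|_{L^2(S)}.\tag{31}$$

Since $\nu_h$ is carried by $N(y)$, we may cut off $\phi$ near any compact $K_0\subset S$. Thus (31) also holds, with $C=C(K_0)$, for all bounded $h$ vanishing in $O\setminus K_0$.

By the Riesz theorem there is a function $\pi_\phi$, vanishing in $N(y)$ and square integrable on each set $(\Omega\setminus O)\cup K_0$, such that

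$$\int\phi\,d\nu_h=\int_\Omega\pi_\phi h\qquad\text{for all }h\in\mathcal H(O).\tag{32}$$

It is linear and nondecreasing in $\phi$.

If $h=\mathcal A\varphi$ with $\varphi\in C_c^\infty(S)$, then $z=\varphi$ and $\nu_h=0$. So $\int\pi_\phi\mathcal A\varphi=0$. If $\zeta\in C_c^\infty(O)$ equals $1$ near $\operatorname{supp}\phi$, then (31) applied to $(1-\zeta)h$ gives $|\int(1-\zeta)\pi_\phi h|\le C\|h\|_{V'}$. So $(1-\zeta)\pi_\phi\in V$.

Let $p_0=(\mathcal A^*)^{-1}g_y(\cdot,y)\in V$. For bounded $h$,

$$\int p_0h=\int g_y(x,y)\,\mathcal A^{-1}h.\tag{33}$$

The right side is at most $C\|\mathcal G|h|\|_{L^1}\le C\|h\|_{L^1}$, so $p_0$ is bounded. We set $p_u[\phi]=p_0+\pi_\phi$. This function satisfies (4) and (6). Formula (21) follows from (28), (32), (33) and Lemma 3.2.

*Step 2: the condition on the free boundary.* Since $p_0$ is bounded, it suffices to prove (5) for $\pi_\phi$. By monotonicity in $\phi$ and (15), we may assume that $\phi$ is Lipschitz. We may also assume that $K\supset\operatorname{supp}\phi$. Put $\Sigma_\varepsilon=K\cap\{\varepsilon\le v<2\varepsilon\}$. By dyadic summation and duality, it is enough to show that

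$$\frac1\varepsilon\int_{\Sigma_\varepsilon}(r\,y^q\pi_\phi-\phi)\,\theta_\varepsilon\to0\tag{34}$$

for any family of bounded functions $\theta_\varepsilon\ge0$ that vanish outside $\Sigma_\varepsilon$ and satisfy $\int\theta_\varepsilon^r\le\varepsilon$.

Apply Lemma 3.3 to $h=\varepsilon^{-1}y^q\theta_\varepsilon$. We have

$$\|z\|_{L^r}\le C\|h\|_{L^r}\le C\varepsilon^{m-2+1/r}\to0,$$

because $m-2+1/r=2(m-1)^2/(2m-1)>0$. On each compact subset of $S$, the function $h$ vanishes for small $\varepsilon$. Interior estimates then give $w\to0$ in $C^1_{\rm loc}(S)$. By Hölder's inequality and (22),

$$Q\le C+\frac C\varepsilon\int_{\Sigma_\varepsilon}w^{r-1}\theta_\varepsilon\le C+CQ^{1/r'}.$$

Since $Q$ is finite, it is bounded independently of $\varepsilon$.

By (24) and (32), the expression in (34) equals

$$-\frac1m\int_S\big(2(m-1)\phi\,wLv+X_1\cdot\nabla^*\phi\big).$$

For fixed $\tau>0$, the part over $\{v\ge\tau\}$ tends to zero with $\varepsilon$. By (15), (22) and (23), the rest is bounded in absolute value by

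$$C\Big(\int_{K\cap\{0<v<\tau\}}|Lv|\Big)^{1/r'}+C\tau.$$

This tends to zero with $\tau$, and (34) follows.

*Step 3: uniqueness.* Let $p$ be the difference of two solutions. Choose $\zeta\in C_c^\infty(O)$ with $(1-\zeta)p\in V$, and $\zeta_1\in C_c^\infty(O)$ equal to $1$ near $\operatorname{supp}\zeta$. Let $h$ be bounded with compact support in $S$, and put $z=\mathcal A^{-1}h$. The function

$$h_1=\mathcal A((1-\zeta_1)z)=(1-\zeta_1)h+2a\nabla\zeta_1\cdot\nabla z+zL\zeta_1$$

belongs to $L^2(\Omega)$ and vanishes on $\operatorname{supp}\zeta$. Taking $z_j\in C_c^\infty(S)$ with $z_j\to z$ in $V$, we find

$$\int ph_1=\big\langle\mathcal A((1-\zeta_1)z),(1-\zeta)p\big\rangle=\lim_j\int p\,\mathcal A((1-\zeta_1)z_j)=0.$$

Next test the equation of $p$ with $\zeta_1zH_\varepsilon$, which lies in $H^2$ and has compact support in $S$. Let $K=\operatorname{supp}\zeta_1$. On $K$ we have $|\nabla H_\varepsilon|\le C\varepsilon^{-1}$ and, by (11), $|LH_\varepsilon|\le C\varepsilon^{-2}$. Therefore

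$$\Big|\int pH_\varepsilon(h-h_1)\Big|\le\frac C\varepsilon\int_{\Sigma_\varepsilon}|y^qp|\,(|w|+v|\nabla w|).$$

The right side tends to zero by Hölder's inequality, (22), and (5) with $\phi=0$. Hence $\int ph=0$ for all such $h$, and $p=0$. □

## 4. On the optimal controls.

The classical route to the bang-bang property is to evaluate the adjoint equation on the zero set of the adjoint state. With our coefficients the adjoint state need not have second derivatives. We therefore divide it by a positive function, as is done for the normalized adjoint solutions of Bauman [2].

**Lemma 4.1.** *Let $D\subset\Omega$ be open and $c,F\in L^\infty_{\rm loc}(D)$. Let $p\in L^2_{\rm loc}(D)$ satisfy $\int p(-L\varphi+c\varphi)=\int F\varphi$ for all $\varphi\in C_c^\infty(D)$. Then $p$ is continuous, and $F=0$ a.e. on $\{p=0\}$.*

*Proof.* Take a ball $B'\Subset D$, a function $\zeta\in C_c^\infty(B')$ and $h\in L^2(B')$. Let $\psi\in H^2\cap H_0^1(B')$ solve $-L\psi=h$. Testing with $\zeta\psi$ gives $|\int\zeta ph|\le C\|\psi\|_{H^1}\le C\|h\|_{H^{-1}}$. Hence $p\in H^1_{\rm loc}(D)$ and $-\operatorname{div}\nabla^*p+cp=F$. The De Giorgi–Nash theorem and the Calderón–Zygmund estimates show that $p$ is continuous and belongs to $W^{1,s}_{\rm loc}$ for all $s<\infty$.

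The function $W=\mathcal G^*1\ge0$ solves $-\operatorname{div}\nabla^*W=1$ and has the same regularity. It is positive by the weak Harnack inequality [13, Theorem 8.18]. The quotient $f=p/W$ satisfies

$$-W\operatorname{div}(a\nabla f)-(a\nabla W+\nabla^*W)\cdot\nabla f+(1+cW)f=F.$$

Thus $\operatorname{div}(a\nabla f)\in L^2_{\rm loc}$, and $f\in H^2_{\rm loc}$ by [13, Theorem 8.8]. The left side therefore vanishes a.e. on $\{f=0\}$. □

We shall also use the minimax theorem [11] in the following form. Let $\mathcal X$ be a weakly star compact convex set and $\mathcal Y$ a convex set. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be affine in each variable and continuous in the first. If $\max_{\mathcal X}\Phi(\cdot,\eta)\ge0$ for every $\eta\in\mathcal Y$, then some $\theta\in\mathcal X$ satisfies $\Phi(\theta,\cdot)\ge0$ on $\mathcal Y$.

*Proof of Theorem 1.1.*

**(a)** Take a minimizing sequence $u_n$ converging weakly star to $u\in U$. The states are bounded in $H_0^1\cap L^\infty$ and in $W^{2,s}_{\rm loc}$. By uniqueness for (2), they converge locally uniformly to $y_u$. The second term of $J$ thus converges.

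We also have $\chi_{S(y_u)}\le\liminf\chi_{S(y_{u_n})}$ pointwise. So Fatou's lemma applies to the first term on $\Omega\setminus O$, where $k\ge0$. On $O$, estimate (8) and an exhaustion by compact sets give $\chi_{S(y_{u_n})}\to\chi_{S(y_u)}$ in $L^1(O)$. Hence $J(u)\le\liminf J(u_n)$.

In the rest of the proof $\bar u$ is a minimizer, $y=y_{\bar u}$, $S=S(y)$ and $z_h=\mathcal A^{-1}h$.

**(b)** Recall that $\bar u=0$ a.e. outside the open set $S\cap\omega$. By a countable covering argument, it suffices to prove the assertion in $B'$, for concentric balls $B'\Subset B''\Subset S\cap\omega$. We may assume that $\bar u\not\equiv0$ in $B'$.

Let $\mathcal C$ be the convex cone generated by the functions $(u-\bar u)\chi_{B'}$, $u\in U_M$. Put $[z]=\max_{\partial B''}|z|$.

Suppose first that $h\in\mathcal C$ and $z_h<0$ on $\partial B''$. For small $t>0$ we have $\bar u+th\in U_M$, and by Lemma 3.2 its state $y_t$ satisfies

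$$-2t[z_h]\le y_t-y\le0$$

on $\partial B''$. By (9), the same inequalities hold in $\Omega\setminus B''$. In particular $S(y_t)\subset S$. Let $K\subset O$ be a compact set outside which $k\ge0$. Theorem 2.1 gives

$$\int_{S(y_t)}k-\int_Sk\le\|k\|_\infty|K\cap(S\setminus S(y_t))|\le Ct[z_h].$$

The minimality of $\bar u$ then yields

$$\int g_y(x,y)z_h+C[z_h]\ge0,\tag{35}$$

with $C$ independent of $h$.

The direction $h_0=-\bar u\chi_{B'}$ belongs to $\mathcal C$, and $z_{h_0}<0$ on $\partial B''$ by the strong maximum principle. Given any $h\in\mathcal C$, apply (35) to $h+sh_0$ and let $s$ decrease to $[z_h]/\min_{\partial B''}|z_{h_0}|$. We find that (35) holds on all of $\mathcal C$, with a larger constant $C$.

Now apply the minimax theorem to the measures on $\partial B''$ of total variation at most $C$. It gives a measure $\mu$ such that

$$\ell(h):=\int g_y(x,y)z_h+\int_{\partial B''}z_h\,d\mu\ge0\qquad\text{for all }h\in\mathcal C.$$

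For bounded $h$ vanishing outside $B'$, interior estimates near $\partial B''$ give $|\ell(h)|\le C\|z_h\|_{L^2}\le C\|h\|_{L^2}$. So $\ell(h)=\int_{B'}ph$ for some $p\in L^2(B')$. The choice $h=\mathcal A\varphi$, with $\varphi\in C_c^\infty(B')$, shows that $p$ satisfies (4) in $B'$. By Lemma 4.1, $p$ is continuous and nonzero a.e. in $B'$.

Since $\int_{B'}p(u-\bar u)\ge0$ for all $u\in U_M$, we conclude that $\bar u=M\chi_{\{p<0\}}$ a.e. in $B'$. The set $\{p<0\}$ is open, so (b) is proved.

**(c)** Let $u\in U$ and $\varphi\in C_c^\infty(S)$, and put $K_0=\operatorname{supp}\varphi$. Let $y_t$ be the state of $\bar u+t(u-\bar u)$. For small $t>0$, the function $y_t+t\varphi$ is nonnegative and has the same positivity set as $y_t$. It is the state of $\bar u+th_t$, where

$$h_t=u-\bar u-L\varphi+\frac{(y_t+t\varphi)^q-y_t^q}t\ \longrightarrow\ h:=u-\bar u+\mathcal A\varphi\quad\text{in }L^\infty(\Omega).$$

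We join $\bar u$ to $\bar u+th_t$ by two segments, going first down to $\bar u-th_t^-$ and then up by $th_t^+$. Outside $K_0$ we have $h_t^-\le\bar u$, so all the sources on this path are nonnegative there. For small $t$, their states are positive in a fixed neighborhood of $K_0$. By (9) these states are nonnegative in $\Omega$, and so the sources are tame. They all vanish in $D=O\setminus K_0$.

Let $k_1,k_2\in C_c(O)$ satisfy $0\le k_1\le k\le k_2$. Cutting them off near $K_0$ changes none of the quantities below, so (28) and Lemma 3.4 apply. The positivity set shrinks along the first segment and grows along the second. Therefore

$$\int_{S(y_t)}k-\int_Sk\le-\int_0^t\int k_1\,d\nu_{\bar u-sh_t^-,\,h_t^-}\,ds+\int_0^t\int k_2\,d\nu_{\bar u-th_t^-+sh_t^+,\,h_t^+}\,ds.$$

The sources in the first integral on the right lie below $\bar u$, so the second assertion of Lemma 3.4 applies to it. The first assertion applies to the other integral. Divide by $t$ and let $t\to0$. Using the minimality of $\bar u$, Lemma 3.2, (32) and (33), we obtain

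$$0\le\int p_0(u-\bar u)+\int\pi_{k_2}h^+-\int\pi_{k_1}h^-.\tag{36}$$

Let $k_1$ run through a sequence increasing to the lower semicontinuous envelope of $k$, and $k_2$ through a sequence decreasing to its upper semicontinuous envelope. Then $\pi_{k_1}$ and $\pi_{k_2}$ converge monotonically to functions $\pi_*\le\pi^*$, and (36) holds with these limits. Moreover, monotone convergence in (32), for $h\ge0$, shows that

$$\pi_{k_1}\le\pi_*\le\pi^*\le\pi_{k_2}\qquad\text{for all }k_1,k_2\in C_c(O)\text{ with }k_1\le k\le k_2.$$

For $\theta\in L^\infty(\Omega;[0,1])$ define

$$\Phi\big(\theta,(u,\varphi)\big)=\int p_0(u-\bar u)+\int\big(\pi_*+\theta(\pi^*-\pi_*)\big)(u-\bar u+\mathcal A\varphi).$$

The limiting form of (36) says that $\max_\theta\Phi\ge0$ for each $(u,\varphi)\in U\times C_c^\infty(S)$. By the minimax theorem there is a function $\pi$ with $\pi_*\le\pi\le\pi^*$ and

$$\int(p_0+\pi)(u-\bar u)+\int\pi\,\mathcal A\varphi\ge0\qquad\text{for all }u\in U,\ \varphi\in C_c^\infty(S).$$

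Put $p=p_0+\pi$. Taking $u=\bar u$ and both signs of $\varphi$ gives $\int\pi\mathcal A\varphi=0$, so $p$ satisfies (4). Taking $\varphi=0$ gives (7). The bounds on $\pi$ give $p_{\bar u}[k_1]\le p\le p_{\bar u}[k_2]$.

Finally, suppose that the hypotheses of (b) also hold. Then $p\ne0$ a.e. in $S\cap\omega$ by Lemma 4.1, while $p=\bar u=0$ a.e. in $N(y)$. Hence (7) gives $\bar u=M\chi_{\omega\cap\{p<0\}}$. □
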